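# The Bias of Positive Semidefinite Covariance Estimation for Sparsified Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Meng and Zhou (2025) propose covariance estimators for sparsified functional data that are intended to be both positive semidefinite and unbiased. We show that these two properties are incompatible, and we determine how small the bias can be.

Each of $n\ge2$ nodes holds a Gaussian curve of mean-square smoothness $\alpha\ge0$ on a grid of $d$ points and reveals at most $J$ values. We assume that $J$ lies between a constant depending on $\alpha$ and a small multiple of $d$. The least worst-case bias of a positive semidefinite estimator, in the $L^2$ operator norm of the grid, has order
$$
J^{-2\alpha-1}\min\Big\{1,\ (J/n)^{\frac{1+2\alpha}{3+2\alpha}},\ (J/n)^{1/2}(d/J)^{1/2-\alpha}\Big\}\qquad\text{for }\alpha<1/2,
$$
and order $J^{-2\alpha-1}\min\{1,(J/n)^{1/2}\}$ for $\alpha>1/2$. At $\alpha=1/2$ our bounds differ by a logarithmic factor. The lower bound allows adaptive knots and estimators of arbitrary variance. The upper bound is attained by an explicit estimator with non-adaptive knots.

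## 1 Introduction

This paper asks how nearly unbiased a valid covariance estimate can be when each node of a distributed system sends only a few values of its curve. Positive semidefiniteness makes the estimate usable as a covariance. Small bias makes it worth averaging over independent rounds, because averaging removes variance and leaves bias unchanged. With complete data, the sample covariance with divisor $n-1$ is both positive semidefinite and unbiased.

We follow the data model of Zheng, Meng and Zhou (2025). The curves
$$
x_i(\cdot)=m(\cdot)+Z_i(\cdot),\qquad 1\le i\le n,
$$
are independent copies of a process on $[0,1]$, with $\mathbb EZ_i\equiv0$. Node $i$ holds the vector with entries $x_{ij}=x_i(j/d)$, $1\le j\le d$. It reveals these values at no more than $J$ positions, called knots. We write $G$ for the $d\times d$ covariance matrix of this vector, and $\bar G$ for the full-data sample covariance with divisor $n$.

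The Random-knots-Spatial estimators of Zheng, Meng and Zhou are positive semidefinite, and their Proposition 1 states that these estimators are unbiased for $\bar G$. That statement fails on the diagonal (Section 4). Reweighting the entries removes the bias but can produce negative eigenvalues. We study how much can be gained from any other choice of knots and any other estimator.

### 1.1 Main contribution

Theorem 1 bounds from below the bias of every positive semidefinite estimator, when $J$ is at most a small multiple of $d$. Theorem 2 gives an estimator that matches this bound for Gaussian curves, once $J$ exceeds a constant and $\alpha\ne1/2$.

Without smoothness ($\alpha=0$), the least bias has three regimes:
$$
\min\Big\{\frac1J,\ \frac1{(nJ^2)^{1/3}},\ \Big(\frac{d}{nJ^2}\Big)^{1/2}\Big\}.
$$
On a sufficiently fine grid, the exponent of $n$ increases with smoothness from $1/3$ to $1/2$. It stops increasing at $\alpha=1/2$.

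At the default smoothness $\alpha=4$ of Zheng, Meng and Zhou, their Random-knots and B-spline estimators have worst-case bias of order at least $J^{-1}$ and $J^{-4}$, respectively. Our results show that this can be reduced to $J^{-9}\min\{1,(J/n)^{1/2}\}$ and no further.

Section 2 states the results, and Section 3 constructs the estimator. Section 4 applies the results to the earlier estimators. The proofs of the theorems are in the Appendix.

### 1.2 Related work

Jhunjhunwala et al. (2021) introduced the spatial scaling for sparsified means, which Zheng, Meng and Zhou (2025) extended to covariances. Lounici (2014) analyzed an unbiased, possibly indefinite, covariance estimate for randomly missing coordinates. Minimax risks for discretely sampled curves are studied by Cai and Yuan (2011), Berger and Holzmann (2024) and Yan and Yao (2026). A lower bound on risk does not bound the bias. In our model an indefinite unbiased estimator exists as soon as $n,J\ge2$.

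The closest earlier results concern positivity in other models. Pukelsheim (1981) characterized the existence of nonnegative unbiased quadratic estimators of variance components. Hartung (1981) minimized bias among nonnegative quadratic estimators. Jacob and Thiery (2015) proved nonexistence results for nonnegative unbiased simulation. Schwemmer et al. (2015) proved that a tomography procedure that always returns a valid quantum state is biased.

Like Schwemmer et al., we use the fact that positivity prevents errors from cancelling along a null vector of the target. Derumigny and Schmidt-Hieber (2023) give lower bounds on the bias–variance trade-off, whereas our bound places no restriction on variance. We know of no earlier rate for the least bias under sparsification.

Several of our tools are borrowed. The integration by parts in the lower bound is the one behind the van Trees inequality (Gill and Levit, 1995), applied here to each posterior distribution. Subspaces far from all sparse vectors go back to Kashin (1977). Blekherman et al. (2022) use related matrices to study sparse approximations of the semidefinite cone. The estimator uses multilevel interpolation (Heinrich, 2001) with randomly drawn levels (Rhee and Glynn, 2015).

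## 2 Main results

For $\alpha>0$, write $\alpha=q+\mu$ with $q\ge0$ an integer and $\mu\in(0,1]$. For $\alpha=0$, put $q=0$.

**Assumption 1:** The curves are Gaussian, with arbitrary mean and $\sup_t\mathbb EZ(t)^2\le1$. If $\alpha>0$, then $Z$ has $q$ mean-square derivatives and
$$
\mathbb E\{Z^{(q)}(t)-Z^{(q)}(t')\}^2\le|t-t'|^{2\mu}.
$$
We denote this class of laws by $\mathcal P_\alpha$.

**Assumption 2:** The server requests values $x_{ij}$ one at a time, at most $J$ from each node. A request may depend on all earlier answers and on a random seed independent of the data. The estimate $\hat G$ is a measurable function of the seed and the answers.

**Assumption 3:** The matrix $\hat G$ is always positive semidefinite, and it has finite expectation under every law in $\mathcal P_\alpha$.

The exponent $\alpha$ plays the role of $p^*$ in Zheng, Meng and Zhou (2025). The increment condition holds if their rescaled eigenfunctions satisfy $\sum_k\|\phi_k\|_{q,\mu}\le1$. Assumption 2 covers fixed knots, uniformly random sets of $J$ knots, knots correlated across nodes, and adaptive knots.

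With $\|\cdot\|$ the spectral norm, define
$$
\operatorname{Bias}_\alpha(\hat G)=\sup_{\mathcal P_\alpha}\ d^{-1}\|\mathbb E\hat G-G\|.
$$
The factor $d^{-1}$ gives the norm of the corresponding integral operator on the grid. Put
$$
\mathcal R_\alpha=J^{-2\alpha-1}\times
\begin{cases}
\min\big\{1,\ (J/n)^{\frac{1+2\alpha}{3+2\alpha}},\ (J/n)^{1/2}(d/J)^{1/2-\alpha}\big\},&0\le\alpha<1/2,\\[4pt]
\min\big\{1,\ (J/n)^{1/2}\big\},&\alpha\ge1/2.
\end{cases}
$$

### 2.1 Lower bound

**Theorem 1** (Unavoidable bias). *There is an absolute constant $c_0>0$ such that the following holds. Let $\alpha\ge0$, $n\ge1$ and $1\le J\le c_0d$. Every estimator satisfying Assumptions 2 and 3 has*
$$
\operatorname{Bias}_\alpha(\hat G)\ge c_\alpha\mathcal R_\alpha,
$$
*where $c_\alpha>0$ depends only on $\alpha$. This remains true when the mean is known to be zero.*

The theorem follows by choosing $K$ in the next result.

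**Proposition 1** (Two-scale bound). *There is an absolute integer constant $C_0$ such that, under Assumptions 2 and 3 and for every integer $K$ with $C_0J\le K\le d/2$,*
$$
\operatorname{Bias}_\alpha(\hat G)\ge c_\alpha\min\big\{K^{-2\alpha-1},\ J^{-\alpha-1}K^{1/2-\alpha}n^{-1/2}\big\}.
$$

The hard curves consist of $2J$ wide bumps and $K$ narrow bumps. A scalar signal is spread over the wide bumps, together with noise that cancels only when all of them are read. This signal is almost a linear function of the narrow coefficients. Hence $G$ has an almost null vector, which depends on an unknown cross-covariance.

A positive semidefinite estimator with small bias must nearly annihilate that vector. The server can learn the cross-covariance on a small set of coordinates by concentrating its knots there. We choose the covariance of the narrow coefficients so that such sets are insufficient, even when they are random or adaptive.

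### 2.2 Upper bound

**Theorem 2** (Attainable bias). *Let $\alpha\ge0$, $n\ge2$ and $7(q+1)\le J\le d$. The estimator (3) below satisfies Assumptions 2 and 3, with knots independent of the data, and*
$$
\operatorname{Bias}_\alpha(\hat G)\le
\begin{cases}
C_\alpha\mathcal R_\alpha,&\alpha\ne1/2,\\
C\,\mathcal R_{1/2}\log(2+n/J),&\alpha=1/2.
\end{cases}
$$
*If $\alpha>1/2$, it also satisfies $\sup_{\mathcal P_\alpha}d^{-1}\mathbb E\|\hat G-G\|_F\le C_\alpha n^{-1/2}$, where $\|\cdot\|_F$ is the Frobenius norm.*

For $\alpha>1/2$, the optimal order of bias is therefore compatible with root-$n$ accuracy in $L^2$.

## 3 Implementation

Group the nodes into $N=\lfloor n/2\rfloor$ pairs, and send the same requests to both members of a pair. The server can then read entries of the independent vectors
$$
z_i=(x_{2i-1}-x_{2i})/\sqrt2\sim\mathcal N(0,G).
$$

### 3.1 Knots selection

Let $J_0=2^{\ell_0}$ be the largest power of two with $7(q+1)J_0\le J$, and put
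$$
\kappa=\max\{1,(n/J)^{1/(3+2\alpha)}\}.
$$
If $\alpha\le1/2$, let $K=2^{\ell_1}$ be the smallest power of two that is at least $\min\{d,\kappa J_0\}$. If $\alpha>1/2$, let it be the smallest power of two that is at least $d$.

The $2^\ell$ cells of level $\ell$ are the sets
$$
\Delta=\{j:(k-1)2^{-\ell}<j/d\le k2^{-\ell}\},\qquad 1\le k\le2^\ell.
$$
For $\alpha>0$, define $\mathcal I_\ell z$ separately on each cell. If $|\Delta|\le q+1$, it equals $z$. Otherwise it is the polynomial of degree $q$ that interpolates $z$ at the offsets $\lfloor a(|\Delta|-1)/q\rfloor$, $0\le a\le q$, from the first point of the cell. When $q=0$, only the first point is used. For $\alpha=0$, put $\mathcal I_\ell=0$.

**Shared knots.** In each nonempty cell $\Delta$ of level $\ell_1$, independently draw a uniform point $j_\Delta$. These points are common to all pairs. Define vectors in $\mathbb R^d\oplus\mathbb R^K$ by
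$$
\begin{aligned}
y^0&=(\mathcal I_{\ell_0}z,\ 0),\\
r_{\ell,\Delta}&=\big(1_\Delta(\mathcal I_{\ell+1}z-\mathcal I_\ell z),\ 0\big),\qquad \ell_0\le\ell<\ell_1,\\
r_{\ell_1,\Delta}&=\big(0,\ |\Delta|^{1/2}(z-\mathcal I_{\ell_1}z)_{j_\Delta}\,e_\Delta\big).
\end{aligned}
$$
Here $e_\Delta$ is a standard basis vector of $\mathbb R^K$, and empty cells contribute zero. Put $r=\sum_{\ell,\Delta}r_{\ell,\Delta}$ and $y=y^0+r$. The linear map
$$
\Gamma(a,b)=a+\sum_\Delta|\Delta|^{1/2}b_\Delta e_{j_\Delta}
\tag{1}
$$
returns to $\mathbb R^d$ and satisfies $\mathbb E[\Gamma y\mid z]=z$.

**Private knots.** Let $\mathcal L=\{\ell_0,\dots,\ell_1\}$ if $\alpha>0$, and let $\mathcal L=\{\ell_1\}$ if $\alpha=0$. Let $\pi$ be the average of the two probability distributions on $\mathcal L$ proportional to $2^{-\alpha\ell}$ and to $2^{(1/2-\alpha)\ell}$.

Draw $\ell$ from $\pi$, and then draw a uniform cell $\Delta$ of that level. The vector $2^\ell r_{\ell,\Delta}/\pi_\ell$ is unbiased for $r$. For each pair, let $\tilde r_i$ and $\tilde r_i'$ be two averages of $J_0$ such draws, with all draws independent.

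Computing $y_i^0$ takes at most $(q+1)J_0$ values, and each draw takes at most $3(q+1)$ values. Each node therefore reveals at most $7(q+1)J_0\le J$ values.

### 3.2 Truncation

Let $Y^0,\tilde R,\tilde R'$ be the matrices with rows $y_i^0,\tilde r_i,\tilde r_i'$. If $n\ge J$, let $P$ be the orthogonal projection of $\mathbb R^N$ onto the column space of $Y^0$. If $n<J$, let $P=I$. Put $Q=I-P$ and
$$
U=\frac{\tilde R^\top Q\tilde R'+\tilde R'^\top Q\tilde R}{2N}.
\tag{2}
$$
Let $U_+$ be obtained from $U$ by replacing its negative eigenvalues with zero. The estimator is
$$
\hat G=\Gamma F\Gamma^\top,\qquad F=\frac1N(Y^0+P\tilde R)^\top(Y^0+P\tilde R)+U_+.
\tag{3}
$$
It is positive semidefinite by construction. Truncation acts only on the covariance that remains after regression on the coarse interpolant.

## 4 Application

We now return to the claims and estimators of Zheng, Meng and Zhou (2025).

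**Corollary 1** (Bias for the sample covariance). *If $n\ge2$ and $1\le J\le c_0d$, every estimator satisfying Assumptions 2 and 3 has*
$$
\sup_{\mathcal P_\alpha}d^{-1}\,\mathbb E\big\|\mathbb E[\hat G\mid x_1,\dots,x_n]-\bar G\big\|\ge\tfrac12c_\alpha\mathcal R_\alpha.
$$

This follows from Theorem 1 applied to $n\hat G/(n-1)$, Jensen's inequality, and $\mathbb E\bar G=(1-1/n)G$. In this range, no choice of scaling function makes a Random-knots-Spatial estimator unbiased.

**Random-knots estimator.** This is $(d/J)^2$ times the sample covariance of the vectors with unrevealed entries set to zero. Since the knots are independent across nodes,
$$
\mathbb E[\hat G_{jj}\mid x_1,\dots,x_n]-\bar G_{jj}
=\Big(1-\frac1n\Big)\Big(\frac dJ-1\Big)\frac1n\sum_ix_{ij}^2.
$$
For constant standard Gaussian curves, this gives $\mathbb E\hat G_{jj}=(1-1/n)d/J$. Hence $\operatorname{Bias}_\alpha\ge1/(4J)$ for every $\alpha$, whenever $n\ge2$ and $J\le d/4$.

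**B-spline estimator.** Its range lies in a fixed spline space of dimension at most $D=J+p$, where $p$ is the spline order. Assume $D\le d/2$. Let $\phi$ be a sum, with random signs, of $2D$ disjoint bumps of length $\lfloor d/(2D)\rfloor$, as defined in Appendix A.2.

On average, at least half the squared norm of $\phi$ lies outside the spline space. Some choice of signs therefore puts $\phi$ at $L^2$ distance at least $c_\alpha D^{-\alpha}$ from that space. The curve $\xi(1+\phi)/2$, with $\xi$ standard Gaussian, then gives $\operatorname{Bias}_\alpha\ge c'_\alpha D^{-\alpha}$.

Neither of these two lower bounds decreases with $n$.

## 5 Conclusions and limitation

For Gaussian curves with $\alpha\ne1/2$ and $7(q+1)\le J\le c_0d$, we have determined the least bias of a positive semidefinite covariance estimator up to constants. Adaptive knots do not improve its order.

At $\alpha=1/2$ a factor $\log(2+n/J)$ remains between our bounds. The estimator requires $\alpha$ to be known, and its analysis uses Gaussianity. For $\alpha\le1/2$ we prove no bound on its variance. The lower bound extends to every class containing $\mathcal P_\alpha$. It concerns a strict budget of point values, and it does not cover general linear messages or a budget imposed only in expectation.

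## A Appendix

### A.1 Additional notations

We write $|v|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $U_-=U_+-U$. For a scalar random variable, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. The space of vectors supported on an index set $H$ is $\mathbb R^H$. Set subscripts denote subvectors and submatrices.

Constants $C$ may change from line to line. They are absolute in A.2 and may depend on $\alpha$ afterwards. The constants in $\asymp$ depend only on $\alpha$. Symbols introduced in A.2 are local to that subsection.

### A.2 Proof of Proposition 1

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.

**Lemma 1.** *There is an absolute $\epsilon\in(0,1)$ such that, for all sufficiently large $K$, there exist:*

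- *a $K\times K$ matrix $\Sigma_0\succeq0$ whose range $V$ has dimension at most $K/2$;*
- *an orthogonal projection $\Pi$ of rank $r\ge\epsilon K$ whose range lies in $V^\perp$.*

*They satisfy, for every $H$ with $|H|\le\epsilon K$,*
$$
I\preceq(\Sigma_0)_{HH}\preceq9I,\qquad\text{and}\qquad
|\Pi x|^2\le|x|^2/8\quad\text{for all }x\in V+\mathbb R^H.
$$

*Proof.* Let $r=\lfloor K/1000\rfloor$. Let $\Xi=(\Xi_1,\Xi_2)$ consist of two independent $K\times r$ standard Gaussian matrices. Take $\epsilon$ small enough that $\epsilon K\le r/16$, and apply the cited bound with $t=\sqrt r/4$.

There are at most $(e/\epsilon)^{\epsilon K}$ sets $H$. For small $\epsilon$ and large $K$, a union bound gives a realization in which the smallest singular value of $\Xi$ is at least $\sqrt K/2$ and
$$
\tfrac12\sqrt r\,|h|\le|\Xi_1^\top h|\le\tfrac32\sqrt r\,|h|,\qquad|\Xi^\top h|\le2\sqrt r\,|h|
$$
for all such $H$ and all $h\in\mathbb R^H$.

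Put $\Sigma_0=(4/r)\Xi_1\Xi_1^\top$, which has the first property. Let $\Pi'$ project onto the range of $\Xi$, and let $\Pi$ project onto the orthogonal complement of $V$ within that range. For $h\in\mathbb R^H$,
$$
|\Pi'h|^2\le(16r/K)|h|^2\le|h|^2/9.
$$
If $x\in V+h$, then $|\Pi x|^2=|\Pi h|^2\le|h|^2/9$ and $|x|^2\ge|(I-\Pi')h|^2\ge8|h|^2/9$. ∎

We take $C_0\ge1/\epsilon$, so that $J\le\epsilon K$. By increasing $C_0$, we may assume that $K$ exceeds any required absolute constant.

**Step 1: the curves.** Fix a smooth function $0\le\psi\le1$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. To a run $\{j_0+1,\dots,j_0+l\}$ of $l$ grid points, attach the bump
$$
t\mapsto a_\alpha(l/d)^\alpha\,\psi\{(dt-j_0-1/2)/l\},
$$
where $a_\alpha>0$ is a small constant. Choose $2J$ runs of length $\lfloor d/(4J)\rfloor$ and $K$ runs of length $\lfloor d/(2K)\rfloor$, all disjoint. Call their bumps $f_1,\dots,f_{2J}$ and $g_1,\dots,g_K$. As vectors on the grid, they satisfy
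$$
\nu_0:=|f_j|^2/d\asymp J^{-2\alpha-1},\qquad \nu_1:=|g_j|^2/d\asymp K^{-2\alpha-1}.
$$

Let $u=(2J)^{-1/2}(1,\dots,1)\in\mathbb R^{2J}$. For a matrix $0\preceq M\preceq3I$ indexed by $\{0,\dots,K\}$, take independent vectors
$$
(\xi,\eta)\sim\mathcal N(0,M),\qquad \varepsilon\sim\mathcal N(0,I-uu^\top),\qquad \varepsilon'\sim\mathcal N(0,\Sigma_0),
$$
where $\xi$ is the scalar coordinate with index $0$. Set
$$
x=\sum_{j\le2J}(\xi u_j+\varepsilon_j)f_j+\sum_{j\le K}(\eta_j+\varepsilon_j')g_j.
$$
Every coefficient has variance at most $12$. The bumps have disjoint supports and vanish with all derivatives at their endpoints. Thus the law of $x$ belongs to $\mathcal P_\alpha$ when $a_\alpha$ is small. Write $\mathbb E_M$ for expectation under this law.

Put
$$
\lambda=\min\Big\{\nu_0,\ \nu_1,\ K\sqrt{\frac{\nu_0\nu_1}{nJ}}\Big\},\qquad
\theta_0=\frac\lambda{\nu_0},\qquad\theta_1=\frac\lambda{\nu_1},\qquad\zeta=\theta_0\theta_1.
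$$
Then $\theta_0,\theta_1\le1$ and $\zeta\le K^2/(nJ)$. Write $\operatorname{Bias}_\alpha(\hat G)=\delta\lambda$. It suffices to bound $\delta$ below by a positive absolute constant, so assume $\delta\le1$.

Define an isometry $O:\mathbb R\oplus V^\perp\to\mathbb R^d$ by
$$
O(a_0,a)=a_0\sum_ju_j\frac{f_j}{|f_j|}+\sum_ja_j\frac{g_j}{|g_j|},
$$
and let $F=O^\top\hat GO/(d\lambda)\succeq0$. The map $O^\top$ annihilates both noise terms. Hence $\mathbb E_MF$ is within $\delta$, in spectral norm, of the covariance of
$$
(\theta_0^{-1/2}\xi,\ \theta_1^{-1/2}\operatorname{proj}_{V^\perp}\eta).
$$
In particular,
$$
\mathbb E_M\operatorname{tr}F\le CK/\zeta\qquad\text{for all }0\preceq M\preceq3I.
\tag{4}
$$

**Step 2: a likelihood representation.** Each request reveals at most one bump coefficient. Fix the seed, and fix a set of at most $J$ coefficients for each node. The event that exactly these coefficients are read depends only on their values. So does the output on that event. Consequently, $\mathbb E_MF$ is a sum, over these fixed families of sets, of expectations of positive semidefinite functions of the selected coefficients.

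Consider one such family. Suppose node $i$ has wide indices $T$ and narrow indices $S$. Put $S_i=\{0\}\cup S$, and let
$$
y_i\sim\mathcal N(0,I+M_{S_iS_i}).
$$
The selected coefficients have the same law as $(y_{i0}u_T,\ (y_i)_S)$ plus independent Gaussian noise with covariance
$$
(I-2u_Tu_T^\top)\oplus\{(\Sigma_0)_{SS}-I\}.
$$
This matrix is positive semidefinite because $|u_T|^2\le1/2$ and $|S|\le\epsilon K$. It does not depend on $M$.

Averaging over this noise and over the seed gives
$$
\mathbb E_MF=\int F(y)L_y(M)\,dy,\qquad F(y)\succeq0,
\tag{5}
$$
with $F(y)$ independent of $M$. Here $y$ lists the sets $S_i$ and the vectors $y_i$. The measure $dy$ combines counting and Lebesgue measure, and $L_y(M)$ is the product of the $n$ Gaussian densities of the $y_i$.

**Step 3: the prior.** On $V^\perp$, which has dimension $k\ge K/2$, define $A$ by
$$
A^{-1}=I+(K/r)\Pi.
$$
Thus $A\preceq I$ and $\|A^{-1}\|\le C$. Extend $A$ by zero on $V$. For $\beta\in V^\perp$ with $s(\beta):=\beta^\top A^{-1}\beta\le1$, put
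$$
M(\beta)=\begin{pmatrix}\theta_0&\sqrt\zeta\,\beta^\top\\ \sqrt\zeta\,\beta&\theta_1A\end{pmatrix}.
$$
Then $0\preceq M(\beta)\preceq2I$, and Step 1 gives
$$
\Big\|\mathbb E_{M(\beta)}F-\begin{pmatrix}1&\beta^\top\\ \beta&A\end{pmatrix}\Big\|\le\delta.
\tag{6}
$$

Let $h=K^{-1/3}\le1/4$. Let $\gamma$ be the law $\mathcal N(0,(1-2h)A/k)$ on $V^\perp$, and define
$$
\chi=\min\{1,(1-s)_+/h\},\qquad\mathcal B=\{\beta:1-h<s(\beta)<1\}.
$$
Under $\gamma$, the variable $s$ has mean $1-2h$ and variance at most $4h^3$. Therefore
$$
\gamma(s>1-h)\le4h,\qquad\int|1-s|\,d\gamma\le4h.
\tag{7}
$$
The function $\chi$ is Lipschitz, and $|\nabla\chi|^2\le Ch^{-2}1_{\mathcal B}\le CK1_{\mathcal B}$ almost everywhere.

Put $p(y)=\int L_y(M(\beta))\chi^2\,d\gamma$. Write $\langle\cdot\rangle$ for expectation over $\beta$ under the posterior distribution $L_y(M(\beta))\chi^2\,d\gamma/p(y)$.

**Step 4: irregular observations.** The estimator may be very large on rare observations, so a bound on their probability would not suffice. We bound their contribution by comparison with other laws in the class.

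For each nonempty $T\subset\{1,\dots,K\}$, choose a $1/4$-net of the unit sphere of $\mathbb R^T$ with at most $9^{|T|}$ points. Let $\mathcal V$ consist of all these nets together with $e_0$. Then $|\mathcal V|\le10^K$. Put $\Lambda=3K+\log(1/\zeta)$, so that $\zeta\Lambda\le4K$.

Call $y$ *regular* if
$$
\int_{\mathcal B}L_y(M(\beta))\,d\gamma\le p(y)
\qquad\text{and}\qquad
\Big\langle\frac{L_y(M(\beta)+bb^\top)}{L_y(M(\beta))}\Big\rangle\le e^\Lambda\quad\text{for all }b\in\mathcal V.
\tag{8}
$$
If $y$ is irregular, then
$$
p(y)\le\int_{\mathcal B}L_y(M(\beta))\,d\gamma+e^{-\Lambda}\sum_{b\in\mathcal V}\int L_y(M(\beta)+bb^\top)\chi^2\,d\gamma.
$$
Multiply by $\operatorname{tr}F(y)\ge0$ and integrate. By (4)–(7),
$$
\int_{\rm irregular}\operatorname{tr}F(y)\,p(y)\,dy
\le CKh+10^Ke^{-\Lambda}\,CK/\zeta\le CKh.
\tag{9}
$$

**Step 5: information in a regular observation.** Fix a regular $y$. Let
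$$
\Sigma_i=I+M(\beta)_{S_iS_i}\succeq I,\qquad w_i=\Sigma_i^{-1}y_i,
$$
and extend $w_i$ by zeros outside $S_i$. Put $\Omega=\sum_i\langle w_iw_i^\top\rangle$.

For a unit vector $b$, let $t_i=b_{S_i}^\top\Sigma_i^{-1}b_{S_i}\le|b_{S_i}|^2\le1$. The rank-one update formulas give
$$
\log\frac{L_y(M(\beta)+bb^\top)}{L_y(M(\beta))}
=\frac12\sum_i\Big\{\frac{(b^\top w_i)^2}{1+t_i}-\log(1+t_i)\Big\}
\ge\frac14\sum_i(b^\top w_i)^2-\frac12\sum_i|b_{S_i}|^2.
$$
By (8) and Jensen's inequality,
$$
b^\top\Omega b\le4\Lambda+2\sum_i|b_{S_i}|^2\qquad\text{for all }b\in\mathcal V.
\tag{10}
$$
Taking $b=e_0$ gives $\sum_i\langle w_{i0}^2\rangle\le4\Lambda+2n$.

For $1\le j\le K$, define
$$
\omega_j=\sum_{i:\,j\in S_i}\big(1+\langle w_{i0}^2\rangle\big),\qquad
\bar\omega=\frac{J(3n+4\Lambda)}{\epsilon K},\qquad H=\{j:\omega_j>\bar\omega\}.
$$
Since $\sum_j\omega_j\le J(3n+4\Lambda)$, we have $|H|\le\epsilon K$. Also $\zeta\bar\omega\le3K/\epsilon+4\zeta\Lambda\le CK$.

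Let $H^c=\{1,\dots,K\}\setminus H$. A unit vector $b\in\mathbb R^{H^c}$ satisfies $\sum_i|b_{S_i}|^2\le\bar\omega$. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form over a $1/4$-net. Thus (10) implies
$$
\|\Omega_{H^cH^c}\|\le8\Lambda+4\bar\omega.
$$

Let $z\in V^\perp\cap\mathbb R^{H^c}$, and let $\partial_z$ denote differentiation in $\beta$ along $z$. With $D_i=(e_0z^\top+ze_0^\top)_{S_iS_i}$,
$$
\begin{aligned}
-\partial_z^2\log L_y(M(\beta))
&=\zeta\sum_i\Big\{w_i^\top D_i\Sigma_i^{-1}D_iw_i-\tfrac12\operatorname{tr}\big[(\Sigma_i^{-1}D_i)^2\big]\Big\}\\
&\le\zeta\sum_i\big\{(z^\top w_i)^2+|z_{S_i}|^2w_{i0}^2\big\}.
\end{aligned}
$$
Consequently,
$$
\big\langle-\partial_z^2\log L_y(M(\beta))\big\rangle\le\zeta(8\Lambda+5\bar\omega)|z|^2\le CK|z|^2.
\tag{11}
$$

**Step 6: a matrix inequality.** Keep $y$ regular and $z\in V^\perp\cap\mathbb R^{H^c}$. The posterior density on $V^\perp$ is proportional to $\chi^2e^{-\Psi}$, where
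$$
\Psi=-\log L_y(M(\beta))+\frac{k\,s(\beta)}{2(1-2h)}.
$$
Put $T_z=\partial_z\Psi-2\partial_z\chi/\chi$. Since $\chi$ is Lipschitz with compact support, integration by parts gives
$$
\langle\varphi T_z\rangle=\langle\partial_z\varphi\rangle
\tag{12}
$$
for every $\varphi$ that is smooth near that support. Taking $\varphi=\partial_z\Psi$ yields
$$
\langle T_z^2\rangle=\langle\partial_z^2\Psi\rangle-2\langle T_z\,\partial_z\chi/\chi\rangle
\le\langle\partial_z^2\Psi\rangle+\tfrac12\langle T_z^2\rangle+2\langle(\partial_z\chi/\chi)^2\rangle.
$$
By (11), $\langle\partial_z^2\Psi\rangle\le CK|z|^2$. The gradient bound for $\chi$ and the first condition in (8) give the same bound for the last term. Hence $\langle T_z^2\rangle\le CK|z|^2$.

Now take any $(a_0,a)\in\mathbb R\oplus V^\perp$. Put $a'=A^{-1}a$, and let $z$ be the orthogonal projection of $a'$ onto $V^\perp\cap\mathbb R^{H^c}$. Apply (12) to $\varphi=\beta^\top a'-a_0$, for which $\partial_z\varphi=|z|^2$. The Cauchy–Schwarz inequality gives
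$$
\langle(a_0-\beta^\top a')^2\rangle\ge c_1|z|^2/K
$$
with an absolute constant $c_1>0$.

The vector $a'-z$ lies in $V+\mathbb R^H$ and has norm at most $|a'|$. By Lemma 1,
$$
|z|^2\ge\tfrac12|\Pi a'|^2-|\Pi(a'-z)|^2\ge\tfrac12|\Pi a'|^2-\tfrac18|a'|^2.
$$
Define
$$
v(\beta)=(1,-A^{-1}\beta),\qquad B=0\oplus A^{-1}\big(\tfrac12\Pi-\tfrac18I\big)A^{-1}.
$$
We have shown that
$$
\langle vv^\top\rangle\succeq\frac{c_1}{K}B\qquad\text{for every regular }y.
\tag{13}
$$
The set $H$ depends on $y$, but the matrix $B$ does not.

**Step 7: conclusion.** We have $\|B\|\le C$ and
$$
\operatorname{tr}\Big[B\begin{pmatrix}1&\beta^\top\\ \beta&A\end{pmatrix}\Big]=\frac{r+K}2-\frac{k+K}8\ge\frac K4.
$$
By (6), $\operatorname{tr}(B\,\mathbb E_{M(\beta)}F)\ge K/4-CK\delta$. Using (5), the positivity of $F(y)$, (13), (9) and (7), we obtain
$$
\begin{aligned}
\int v^\top(\mathbb E_{M(\beta)}F)v\ \chi^2d\gamma
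&=\int\operatorname{tr}\{F(y)\langle vv^\top\rangle\}\,p(y)\,dy\\
&\ge\frac{c_1}K\int_{\rm regular}\operatorname{tr}\{F(y)B\}\,p(y)\,dy\\
&\ge\frac{c_1}K\Big\{\int\operatorname{tr}(B\,\mathbb E_{M(\beta)}F)\,\chi^2d\gamma-CKh\Big\}\\
&\ge c_1(1/4-C\delta-Ch).
\end{aligned}
$$

On the other hand, $|v|^2\le C$ when $s\le1$, so (6) gives
$$
v^\top(\mathbb E_{M(\beta)}F)v\le1-s(\beta)+C\delta.
$$
By (7), the same integral is therefore at most $4h+C\delta$. It follows that $c_1/4\le C(\delta+h)$. For $C_0$ large enough, $h=K^{-1/3}$ is so small that $\delta$ is bounded below by a positive absolute constant. ∎

### A.3 Proof of Theorem 1

Let $c_0=1/(2C_0)$. The bound in Proposition 1 equals
$$
c_\alpha J^{-2\alpha-1}\min\big\{(K/J)^{-2\alpha-1},\ (K/J)^{1/2-\alpha}(J/n)^{1/2}\big\}.
$$
If $\alpha\ge1/2$ or $n\le J$, take $K=C_0J$.

Otherwise, the two terms in the minimum agree at $K/J=\kappa=(n/J)^{1/(3+2\alpha)}$, and the second is the smaller one below this value. Choose an admissible integer $K\asymp\min\{\kappa J,d\}$. The minimum then has order
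$$
(\min\{\kappa,d/J\})^{1/2-\alpha}(J/n)^{1/2}=J^{2\alpha+1}\mathcal R_\alpha.
$$
All the laws used in A.2 have mean zero. ∎

### A.4 Proof of Theorem 2

The following lemma bounds the mean effect of truncation with no dependence on the dimension.

**Lemma 2.** *Let $U=M+W$ be a random symmetric matrix, where $M\succeq0$ is deterministic. Suppose that $\sigma>0$, $g\ge0$ and*
$$
\mathbb E|Wv|^2\le\sigma^2|v|^2+g\,v^\top Mv\qquad\text{for all }v.
$$
*Then $\mathbb EU_-\preceq(5\sigma+12g)I$.*

*Proof.* For $j\ge0$, put $t_j=3\cdot2^{j-1}\sigma$. Let $\Pi_j$ be the spectral projection of $U$ for the interval $[-2^{j+1}\sigma,-2^j\sigma)$. Then
$$
\|\Pi_j(U+t_jI)\|\le t_j/3,\qquad U_-\preceq\sigma I+\tfrac43\sum_jt_j\Pi_j.
$$
The matrix $T_j=t_j(M+t_jI)^{-1}$ is a deterministic contraction that commutes with $M$. The identity $t_jv=(U+t_jI)T_jv-WT_jv$ implies
$$
|\Pi_jv|\le\tfrac13|\Pi_jT_jv|+t_j^{-1}|WT_jv|.
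$$
Iterating gives $|\Pi_jv|\le t_j^{-1}\sum_{k\ge1}3^{1-k}|WT_j^kv|$. For a unit vector $v$, Minkowski's inequality yields
$$
\mathbb E|\Pi_jv|^2\le\frac9{4t_j^2}\big(\sigma^2+g\,v^\top T_jMT_jv\big).
$$
Hence
$$
\mathbb E\,v^\top U_-v\le\sigma+3\sum_j\frac{\sigma^2}{t_j}+3g\sum_jv^\top t_jM(M+t_jI)^{-2}v.
$$
Finally, $\sum_jt_j^{-1}=4/(3\sigma)$, and for every $x>0$,
$$
\sum_j\frac{t_jx}{(x+t_j)^2}\le\sum_j\min\{t_j/x,\ x/t_j\}\le4.\qquad∎
$$

**Step 1: interpolation and shared knots.** For $\ell\le\ell_1$, a cell has at most $2d2^{-\ell}$ points. When $q\ge1$, the interpolation points in a cell are separated by at least $1/(2q)$ of its diameter. The Lagrange weights are therefore bounded by a constant. Taylor's formula in mean square gives
$$
\|(z-\mathcal I_\ell z)_j\|_{L^2}\le C2^{-\alpha\ell}.
\tag{14}
$$
For $q=0$, including $\alpha=0$, this follows directly from Assumption 1.

Given $z$, the restrictions of $\Gamma y-z$ to the cells of level $\ell_1$ are independent and centered. Thus $\mathbb E(\Gamma y)(\Gamma y)^\top-G$ is block diagonal and positive semidefinite. Its block on $\Delta$ is at most
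$$
|\Delta|\operatorname{diag}\{\mathbb E(z-\mathcal I_{\ell_1}z)_j^2:j\in\Delta\},
$$
and the block vanishes when $|\Delta|=1$. Together with (1), this gives
$$
\|\mathbb E(\Gamma y)(\Gamma y)^\top-G\|\le CdK^{-2\alpha-1}1\{K<d\},\qquad\mathbb E\Gamma\Gamma^\top=2I.
\tag{15}
$$

In Steps 2 and 3 we condition on the shared knots. All bounds there are uniform in those knots.

**Step 2: private knots.** Define
$$
s=\sum_{\ell\in\mathcal L}(2^\ell/J_0)^{1/2-\alpha}\ge1,\qquad
\tau=dJ_0^{-2\alpha-1},\qquad\rho=J_0s^2\tau.
$$
Let $X$ denote all the curves, and put $D_i=\operatorname{Cov}(\tilde r_i\mid X)$. Then
$$
D_i\preceq\frac1{J_0}\sum_{\ell\in\mathcal L}\frac{2^\ell}{\pi_\ell}\sum_\Delta r_{i,\ell,\Delta}r_{i,\ell,\Delta}^\top.
$$
By (14) and Gaussianity, $\big\||r_{i,\ell,\Delta}|^2\big\|_{L^2}\le Cd2^{-(2\alpha+1)\ell}$. Pieces of the same level have disjoint supports. Also $\sum_{\ell\in\mathcal L}2^{-\alpha\ell}\le CJ_0^{-\alpha}$. The choice of $\pi$ now gives
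$$
\begin{aligned}
\|v^\top D_iv\|_{L^2}&\le\frac{Cd}{J_0}\sum_{\ell\in\mathcal L}\frac{2^{-2\alpha\ell}}{\pi_\ell}\,|v|^2\le C\tau|v|^2,\\
\|\operatorname{tr}D_i\|_{L^2}&\le\frac{Cd}{J_0}\sum_{\ell\in\mathcal L}\frac{2^{(1-2\alpha)\ell}}{\pi_\ell}\le C\rho,\\
\mathbb E|r_i|^2&\le CdJ_0^{-2\alpha}\le C\rho.
\end{aligned}
\tag{16}
$$

Let $R$ and $Y=Y^0+R$ be the matrices with rows $r_i$ and $y_i$. Since $PY^0=Y^0$, we have $\mathbb E[U\mid X]=Y^\top QY/N$, and
$$
\mathbb E[F\mid X]=\frac1NY^\top Y+\frac1N\sum_iP_{ii}D_i+\mathbb E[U_-\mid X].
\tag{17}
$$
If $n<J$, then $P=I$ and $U=0$. In that case (16) gives $\|\mathbb EF-\mathbb Eyy^\top\|\le C\tau$.

**Step 3: truncation when $n\ge J$.** The rank $k$ of $P$ almost surely equals the rank of $\operatorname{Cov}(y^0)$, and $k\le(q+1)J_0\le N/2$. Since $\sum_iP_{ii}^2\le k$, the Cauchy–Schwarz inequality and (16) give
$$
\frac1N\Big\|\mathbb E\sum_iP_{ii}D_i\Big\|\le C\tau\sqrt{k/N}.
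\tag{18}
$$

By Gaussian regression, $r_i$ is a fixed linear function of $y_i^0$ plus a centered Gaussian vector $u_i$ independent of $y_i^0$. Let $G'=\operatorname{Cov}(u_i)$. Then $\operatorname{tr}G'\le C\rho$. Put
$$
a_i=u_i+\tilde r_i-r_i,\qquad a_i'=u_i+\tilde r_i'-r_i.
$$
Because $QY^0=0$, the matrix $U$ in (2) is the symmetric part of $N^{-1}\sum_{i,j}Q_{ij}a_ia_j'^\top$.

Given $Y^0$, the pairs $(a_i,a_i')$ are independent and centered, with $\mathbb E[a_ia_i'^\top\mid Y^0]=G'$. Hence
$$
\mathbb E[U\mid Y^0]=M:=(1-k/N)G'.
$$
This matrix is deterministic, and $G'\preceq2M$.

After the diagonal terms are centered, terms belonging to different unordered pairs $\{i,j\}$ are orthogonal given $Y^0$. Exchanging the two sets of private draws preserves the joint law. Therefore
$$
\mathbb E|(U-M)v|^2\le\frac2{N^2}\,\mathbb E\sum_{i,j}Q_{ij}^2|a_i|^2(v^\top a_j')^2
=\frac2{N^2}\,\mathbb E\sum_{i,j}Q_{ij}^2f_ih_j,
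\tag{19}
$$
where
$$
f_i=|u_i|^2+\operatorname{tr}D_i,\qquad h_j=(v^\top u_j)^2+v^\top D_jv.
$$
The equality in (19) uses the independence of $a_i$ and $a_j'$ given $X$, which also holds when $i=j$.

The symmetric matrix $(Q_{ij}^2)$ has nonnegative entries and row sums $Q_{ii}\le1$, so its norm is at most one. By (16) and Gaussian fourth moments,
$$
\mathbb E|(U-M)v|^2\le\frac2N\|f_1\|_{L^2}\|h_1\|_{L^2}\le\frac{C\rho}N\big(\tau|v|^2+v^\top Mv\big).
$$
Lemma 2 gives $\|\mathbb EU_-\|\le C(\sqrt{\rho\tau/N}+\rho/N)$. Put $\eta=s\sqrt{J_0/N}$. Combining this bound with (17) and (18),
$$
\|\mathbb EF-\mathbb Eyy^\top\|\le C\tau(\eta+\eta^2).
\tag{20}
$$

**Step 4: the bias.** Conjugate by $\Gamma$ and average over the shared knots, using (15). For $n<J$, Step 2 gives $\operatorname{Bias}_\alpha(\hat G)\le CJ^{-2\alpha-1}$, as required. For $n\ge J$, (20) gives
$$
\operatorname{Bias}_\alpha(\hat G)\le CK^{-2\alpha-1}1\{K<d\}+CJ^{-2\alpha-1}(\eta+\eta^2).
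$$

- If $\alpha>1/2$, then $K\ge d$ and $s\le C$. The first term vanishes, and $\eta\le C(J/n)^{1/2}$.
- If $\alpha<1/2$, then $s\le C(\min\{\kappa,d/J\})^{1/2-\alpha}$, so $\eta\le CJ^{2\alpha+1}\mathcal R_\alpha\le C$. When $K<d$, we have $\kappa J_0\le K<d$. The first term is then at most $C(\kappa J)^{-2\alpha-1}\le C\mathcal R_\alpha$.
- If $\alpha=1/2$, then $s\le2+\log_2\kappa$, so $\eta\le C(J/n)^{1/2}\log(2+n/J)\le C$. The first term is at most $C(\kappa J)^{-2}=C\mathcal R_{1/2}$.

This proves the bias bounds.

**Step 5: accuracy when $\alpha>1/2$.** In this case $y=(z,0)$, and all components in $\mathbb R^K$ vanish. We may therefore identify $\hat G$ with $F$. Also $\rho\le Cd/J$ and $\operatorname{rank}P\le J$. With $E=\tilde R-R$,
$$
F-\frac{Y^\top Y}N=\frac{Y^\top PE+E^\top PY+E^\top PE}N+\big(U_+-\mathbb E[U\mid X]\big).
$$
We bound the terms in turn.

Row $i$ of $PY$ is $y_i-\sum_jQ_{ij}u_j$. Given $Y^0$, the sum is Gaussian with covariance $Q_{ii}G'$, and it is zero if $n<J$. Hence $\mathbb E|(PY)_i|^4\le Cd^2$, and
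$$
\mathbb E\|Y^\top PE\|_F^2=\sum_i\mathbb E\big\{|(PY)_i|^2\operatorname{tr}D_i\big\}\le CNd\rho.
$$
Since $E^\top PE\succeq0$,
$$
\mathbb E\|E^\top PE\|_F\le\mathbb E\sum_iP_{ii}\operatorname{tr}D_i\le C\rho\sqrt{NJ}.
$$

The last term vanishes if $n<J$. Otherwise, $U_+$ is the Frobenius projection of $U$ onto the semidefinite cone, and this cone contains $\mathbb E[U\mid X]$. Summing (19) over an orthonormal basis replaces $h_j$ by $f_j$. Thus
$$
\mathbb E\|U_+-\mathbb E[U\mid X]\|_F^2\le\mathbb E\|U-\mathbb E[U\mid X]\|_F^2\le\mathbb E\|U-M\|_F^2\le C\rho^2/N.
$$

Finally, $\mathbb E\|Y^\top Y/N-G\|_F^2\le3d^2/N$. Together these bounds give $\mathbb E\|\hat G-G\|_F\le Cd\,n^{-1/2}$. ∎
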